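\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\risk}{\mathcal R}
\newcommand{\U}{\mathcal U}
\newcommand{\Reg}{\mathcal E}
\newcommand{\N}{\mathcal N}
\newcommand{\K}{\mathcal K}
\newcommand{\W}{\mathsf W}
\newcommand{\ind}{\mathbb I}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{\textit{#1.}}}

\title{The finite-sample risk-fairness frontier in regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

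\begin{abstract}
For squared loss and Wasserstein unfairness, the population trade-off between risk and Demographic Parity is known in closed form. We determine how closely it can be approached when the distribution of the features must be learned. With $2m$ observations per group, the local minimax gap to the population frontier at relative improvement level $\alpha$ is of order $(1-\sqrt\alpha)^2$ times the expected cost of matching two samples of size $\lceil\sqrt\alpha\,m\rceil$ drawn from the Wasserstein barycenter. This holds for every $m$, every $\alpha\in(0,1)$ and every distribution whose scores are non-atomic and square integrable. One procedure is optimal at all these distributions: quantile post-processing, averaged over subsamples of relative size $\sqrt\alpha$. We deduce that estimators which are fair with high probability pay a third price, besides those of estimation and of fairness, and that it can dominate the other two. Finally, when the unfairness is required to be of order $1/m$, we identify the limiting frontier exactly, for responses of any dimension. It is given by a barycenter problem with a negative Sobolev constraint on the couplings.
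\end{abstract}

\section{Introduction}

A regression rule satisfies Demographic Parity if its predictions have the same law in all sensitive groups. \citet{CS22} measure the violation of this requirement by a Wasserstein variance $\U$. They show that the cheapest way to bring the unfairness of the regression function $f^*$ down to a fraction $\alpha$ of its value costs exactly $(1-\sqrt\alpha)^2\U(f^*)$ in risk. They also prove a general minimax lower bound, the maximum of this price and of the unconstrained rate of estimation, and they match it in a Gaussian linear model. Other models, and the optimality of their model-free post-processing, are left open.

In that linear model the features have the same law in every group, so the unfairness of the fitted rule can be read off its coefficients. In general the group-wise laws are unknown. A rule that looks fair on the sample is then unfair on the population, by an amount that grows with its sensitivity to sampling errors. The statistician can lower this sensitivity, but only by giving up accuracy. This second trade-off is absent on the population level. We characterize it, distribution by distribution, along the whole frontier.

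\myparagraph{Notation}
We write $[K]=\{1,\dots,K\}$, $\W_2$ for the Wasserstein-2 distance, and $\|\cdot\|_{L^2}$ for the norm of $L^2(0,1)$. The $j$-th smallest of $k$ independent uniform variables is $u_{j:k}$. The letters $c,C$ denote positive absolute constants, and $c_\Lambda,C_\Lambda$ denote positive constants depending only on $\Lambda$. Their values may change from line to line.

\section{Problem statement and contributions}

There are $K\ge2$ groups, with known weights $w_s>0$ summing to one. An \emph{instance} $P=(f^*,\mu_1,\dots,\mu_K)$ consists of the regression function $f^*(x,s)$ and of the laws $\mu_s$ of the features $X$ in the groups $S=s$. A prediction $g$ is a function of $(x,s)$ and, possibly, of an independent random seed. With $\|g\|^2=\sum_sw_s\E[g^2\mid S=s]$, set
\begin{align}
\risk(g)&=\|g-f^*\|^2,\tag{\textbf{Risk}}\\
\U(g)&=\min_\nu\sum_{s=1}^Kw_s\W_2^2\big(\mathrm{Law}(g\mid S=s),\nu\big).\tag{\textbf{Unfairness}}
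\end{align}
Let $\nu_s$ be the law of $f^*$ in group $s$ and $Q_s$ its quantile function. The barycenter $\bar\nu$ of these laws has quantile function $\bar Q=\sum_sw_sQ_s$, and $\U(f^*)=\sum_sw_s\|Q_s-\bar Q\|_{L^2}^2$. Our standing assumption is that of \citet{CS22}.

\begin{assumption}\label{as}
Each $\nu_s$ has no atoms and has a finite second moment.
\end{assumption}

The statistician observes $2m$ independent draws from each $\mu_s$. An estimator $\hat f$ maps these data, possibly at random, to a prediction. The quantities $\risk(\hat f)$ and $\U(\hat f)$ refer to the trained prediction and are therefore random. In upper bounds, the estimator receives a square integrable base rule $f$, fitted on separate data. In lower bounds it is given $f^*$ itself and the conditional law of the response, so that observing labels would not help.

\subsection{Distance to the population frontier}

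For $\alpha\in(0,1)$ put $\theta=1-\sqrt\alpha$ and $\lambda=\theta/\sqrt\alpha$. The population frontier passes through the point $(\U,\risk)=(\alpha\,\U(f^*),\theta^2\U(f^*))$ with slope $-\lambda$. The height of a prediction above the tangent at this point is
\begin{equation}
\Reg_\alpha(g)=\big[\risk(g)-\theta^2\U(f^*)\big]+\lambda\big[\U(g)-\alpha\,\U(f^*)\big]
=\risk(g)+\lambda\,\U(g)-\theta\,\U(f^*).\tag{\textbf{Regret}}
\end{equation}
Equivalently, $\Reg_\alpha(g)\ge0$ is the excess of $\risk+\lambda\,\U$ over its minimum. We study it locally around each instance.

\begin{definition}
The neighbourhood $\N(P,r)$ consists of the instances $(f^*,p_1\mu_1,\dots,p_K\mu_K)$, where the probability densities $p_s$ satisfy $|p_s-1|\le r$.
\end{definition}

The answer is expressed through the \emph{matching cost}
\begin{equation}\label{eq:omega}
\omega_k(\nu)=\E\,\W_2^2(\hat\nu_k,\hat\nu_k')=\frac2k\sum_{j=1}^k\Var Q(u_{j:k}).
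\end{equation}
Here $\hat\nu_k,\hat\nu'_k$ are the empirical measures of two independent $k$-samples from $\nu$, and $Q$ is the quantile function of $\nu$. The last expression defines a non-negative quadratic form $\omega_k(Q)$ on $L^2(0,1)$.

Some constants depend on the smallest number $\Lambda\ge(1-\max_sw_s)^{-1}$ such that
\[
Q_s(t')-Q_s(t)\le\Lambda\big(\bar Q(t')-\bar Q(t)\big)\qquad\text{for all }s\text{ and all }t<t'.
\]
This is not an additional assumption, since $\Lambda\le1/\min_sw_s$ at every instance. If the weights are equal and the $\nu_s$ are translates of each other, as under systematic bias, then $\Lambda\le2$ for all $K$.

\subsection{Contributions}

\myparagraph{The frontier at every instance}
Our main result, proved in Section~\ref{sec:main}, is
\[
\inf_{\hat f}\ \sup_{P'\in\N(P,1/2)}\E_{P'}\,\Reg_\alpha(\hat f)\ \asymp_\Lambda\ (1-\sqrt\alpha)^2\,\omega_{\lceil\sqrt\alpha\,m\rceil}(\bar\nu).
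\]
Thus $\U(f^*)$ in the population formula is to be replaced by $\U(f^*)$ plus a matching cost, and at level $\alpha$ a sample of size $m$ is worth only $\sqrt\alpha\,m$ observations. The upper bound holds at each instance with constant one, for an explicit estimator without tuning parameters.

\myparagraph{A third term in the minimax rate}
Section~\ref{sec:valid} concerns estimators satisfying $\U(\hat f)\le\alpha\,\U(f^*)$ with high probability. Their risk contains a term $\theta^2\omega_k(\bar\nu)$, where $k$ is determined by $k\,\omega_k(\bar\nu)\approx\alpha m\,\U(f^*)$ once $\U(f^*)$ exceeds the sampling noise. This term can be polynomially larger than the general lower bound of \citet{CS22}. We attain it with a procedure that certifies any prescribed unfairness budget without a model.

\myparagraph{The exact frontier at the parametric scale}
Section~\ref{sec:exact} describes all achievable limits of risk and rescaled unfairness, with exact constants and in any dimension. It yields a sharp threshold for the smallest unfairness compatible with asymptotically optimal risk.

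\section{Prior and related works}

The optimal fair prediction was identified by \citet{CDHOP20} and \citet{LLR20}, and the population frontier by \citet{CS22}. \citet{GDFGL26} extend the latter to rules that do not see the sensitive attribute.

On the statistical side, \citet{CDHOP20} and \citet{CS22} bound the error of quantile post-processing when the $\nu_s$ have densities bounded from above and below. The exact parity guarantee of \citet{CS22} concerns the law of the prediction averaged over the sample, and does not control $\U(\hat f)$. \citet{FS23} obtain minimax rates in linear models. \citet{F25} treats general models under regularity conditions on the transport maps, asking only that the unfairness vanish asymptotically. \citet{WZW26} give plug-in rates under pairwise Wasserstein constraints.

The closest result is that of \citet{GGVL26} on counterfactual fairness. For bounded scores they control the Wasserstein unfairness with high probability, and they prove a worst-case lower bound on the risk of almost fair rules using scores supported on two intervals. For classification, \citet{HZ24} study distribution-free guarantees and their cost. The lower bounds in these works are worst-case over a class. To our knowledge, neither a characterization at every distribution nor an exact limiting frontier was available.

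Several of our tools are classical. Averaging over subsamples is the subagging of \citet{BY02}, and was applied to quantiles by \citet{KL82}. The matching cost and the functional $J_2$ are studied by \citet{BL19}. Appendix~\ref{app:aux} uses the spectral result of \citet{D81} and adapts arguments of \citet{DT87}. The linearization of $\W_2$ by a negative Sobolev norm is used as in \citet{P18} and \citet{AST19}. Our lower bounds start from Assouad's method \citep{T09} and from the integration by parts behind the van Trees inequality \citep{GL95}.

\section{The frontier at every instance}\label{sec:main}

Call $V$ \emph{fair} if it is a square integrable variable whose law is the same in all groups. It may be coupled arbitrarily with the features and the prediction. By the gluing lemma, $\U(g)=\inf_V\|g-V\|^2$ over fair $V$. In particular,
\[
\mathrm{Exc}(V):=\|V-f^*\|^2-\U(f^*)\ge0.
\]

\begin{lemma}\label{lem:id}
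Write any prediction as $g=\sqrt\alpha f^*+\theta H$. Then $\Reg_\alpha(g)=\theta M_\lambda(H)$, where
\[
M_\lambda(H)=\inf_{V\ \mathrm{fair}}\big\{\lambda\|H-V\|^2+\mathrm{Exc}(V)\big\}.
\]
Moreover, $M_\lambda(H)\ge\min(1,\lambda/\lambda')M_{\lambda'}(H)$ for all $\lambda'>0$.
\end{lemma}

\begin{proof}
Since $\theta=\lambda/(1+\lambda)$, completing the square gives
\[
(g-f^*)^2+\lambda(g-V)^2=\theta(V-f^*)^2+\theta\lambda(H-V)^2.
\]
Integrate and minimize over $V$. The second claim holds because both terms in $M_\lambda$ are non-negative.
\end{proof}

\subsection{The algorithm and the upper bound}

Let $k=\lceil\sqrt\alpha\,m\rceil$. Compute the scores $f(X,s)$ of all observations, break ties by independent uniform marks, and split each group into two halves.

Take $k$ points from the second half of each group. Let $b_j$ be the $w$-weighted average, over the groups, of the $j$-th smallest of these $k$ scores. For a new point $(x,s)$, let $r$ be the number of scores below $f(x,s)$ in the first half of group $s$. Define
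\begin{equation}\label{eq:est}
\hat H(x,s)=\sum_{j=1}^kb_j\frac{\binom r{j-1}\binom{m-r}{k-j}}{\binom m{k-1}},
\qquad
\hat f_\alpha=\sqrt\alpha\,f+(1-\sqrt\alpha)\hat H.
\end{equation}
In words, $\hat H$ ranks the new point against $k-1$ members of its group, returns the $b_j$ of that rank, and averages over all choices of the $k-1$ members.

\begin{theorem}[Upper bound]\label{thm:up}
Let $m\ge1$, $\alpha\in(0,1)$ and $k=\lceil\sqrt\alpha\,m\rceil$. If $f=f^*$, then
\[
\E\,\Reg_\alpha(\hat f_\alpha)\le(1-\sqrt\alpha)^2\,\omega_k(\bar\nu).
\]
For an arbitrary base rule $f$,
\[
\Big(\E\big[\risk(\hat f_\alpha)+\lambda\,\U(\hat f_\alpha)\big]\Big)^{1/2}
\le\big(\theta\,\U(f^*)+\theta^2\omega_k(\bar\nu)\big)^{1/2}+3\|f-f^*\|.
\]
\end{theorem}

\begin{proof}
Let $f=f^*$. A score in group $s$ equals $Q_s(u)$, where $u$ is its uniformly distributed population rank. With tie-breaking, this remains true in the presence of atoms. For $h\in L^2(0,1)$, the variable $h(u)$ is fair and
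\begin{equation}\label{eq:pyth}
\mathrm{Exc}(h(u))=\|h-\bar Q\|_{L^2}^2.
\end{equation}
Let $R\in[k]$ be the rank of $u$ against $k-1$ independent uniform variables. Conditionally on $b$, set
\[
h(u)=\E[b_R\mid u],\qquad v=\int_0^1\Var(b_R\mid u)\dd u,\qquad\beta=\|h-\bar Q\|_{L^2}^2.
\]
Given $b$ and $u$, $\hat H$ is a U-statistic of degree $k-1$ with mean $h(u)$. By the variance inequality of \citet{H48}, its variance is at most $\frac{k-1}m\Var(b_R\mid u)$, and $\frac{k-1}m\le\sqrt\alpha$. Choosing $V=\theta h(u)+\sqrt\alpha\,\bar Q(u)$ gives
\[
\E[M_\lambda(\hat H)\mid b]\le\lambda(\sqrt\alpha\,v+\alpha\beta)+\theta^2\beta=\theta(v+\beta).
\]
Next, $R$ is uniform on $[k]$, and given $R=j$ the variable $u$ is distributed as $u_{j:k}$. Since $\E b_j=\E\bar Q(u_{j:k})$,
\[
\E(v+\beta)=\E\big(b_R-\bar Q(u)\big)^2=\frac1k\sum_{j=1}^k\big[\Var b_j+\Var\bar Q(u_{j:k})\big].
\]
Non-decreasing functions of one variable are non-negatively correlated, so
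\begin{equation}\label{eq:varb}
\Var b_j=\sum_sw_s^2\Var Q_s(u_{j:k})\le\Var\bar Q(u_{j:k}).
\end{equation}
The first claim now follows from Lemma~\ref{lem:id}.

For general $f$, apply the first claim with $f$ in the role of $f^*$. Measuring the risk from $f^*$ instead of $f$ adds at most $\|f-f^*\|$ to the left-hand side, by Minkowski's inequality. Finally, $(\theta\,\U+\theta^2\omega_k(\bar Q))^{1/2}$ is a seminorm of $(Q_s)_s$ that is bounded by $(2\sum_sw_s\|Q_s\|_{L^2}^2)^{1/2}$. Its values at $f$ and at $f^*$ thus differ by at most $\sqrt2\|f-f^*\|$.
\end{proof}

\subsection{Lower bound}

\begin{theorem}[Lower bound]\label{thm:low}
Let $P$ satisfy Assumption~\ref{as}, and let $m\ge1$, $\alpha\in(0,1)$ and $k=\lceil\sqrt\alpha\,m\rceil$. For every estimator $\hat f$, even one that depends on $P$, there is $P'\in\N\big(P,\tfrac12\sqrt{k/m}\big)$ such that
\[
\Prob_{P'}\Big(\Reg_\alpha(\hat f)\ge c\Lambda^{-7}(1-\sqrt\alpha)^2\omega_k(\bar\nu)\Big)\ge\frac1{21}.
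\]
Here $\Reg_\alpha$ is computed under $P'$, while $\bar\nu$ and $\Lambda$ refer to $P$.
\end{theorem}

The proof is in Appendix~\ref{app:low}, and its idea is as follows. We construct perturbations of the design that mimic the fluctuations of a $k$-sample, and we damp them by a factor $\eta\approx\sqrt{k/m}$ so that the data cannot reveal them. A rule with small regret barely reacts to the damped perturbations. An extrapolation inequality for $\W_2$ then bounds its reaction to the undamped ones. Since $f^*$ reacts to those by $\omega_k(\bar\nu)$, the rule must have lost that much accuracy.

\begin{corollary}\label{cor:main}
With the same notation, for every $r\in[\frac12\sqrt{k/m},\frac12]$,
\[
c\Lambda^{-7}\,\theta^2\omega_k(\bar\nu)\le\inf_{\hat f}\sup_{P'\in\N(P,r)}\E_{P'}\,\Reg_\alpha(\hat f)\le9\Lambda^2\,\theta^2\omega_k(\bar\nu).
\]
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:low}. Under $P'$, the quantile functions are $Q_s\circ T_s$ with $2/3\le T_s'\le2$. By convexity and Lemma~\ref{lem:K}(b), the matching cost of their barycenter is at most $9\sum_sw_s\omega_k(Q_s)\le9\Lambda^2\omega_k(\bar Q)$. Now apply Theorem~\ref{thm:up}.
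\end{proof}

The estimates of \citet{BL19} make the result explicit. For large $k$, the cost $\omega_k(\bar\nu)$ is of order $1/k$ for a uniform law, $\log\log k/k$ for a Gaussian law, and $k^{-1/2}$ for a bounded law whose support has a gap. In the last case the optimal regret is of order $\theta^2\alpha^{-1/4}m^{-1/2}$ for $\alpha\ge m^{-2}$. For $\alpha\le m^{-2}$ we have $k=1$, and a constant $\hat H$ is optimal up to a constant factor at every instance.

\section{Estimators that are fair with high probability}\label{sec:valid}

Following \citet{CS22}, an estimator is \emph{$(\alpha,t)$-valid} on a set of instances if, at each of them, $\U(\hat f)\le\alpha\,\U(f^*)$ with probability at least $1-t$.

\subsection{Upper bound}

Fix a budget $\varepsilon>0$ and $t\in(0,1)$. Let $B$ be the smallest odd integer above $32\log(2/t)$, and assume that $N=\lfloor m/B\rfloor\ge1$. Form $B$ disjoint folds of size $N$ in each half of each group. For $a\in\R^N$ define the explicit quadratic form
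\[
v(a)=\int_0^1\Var(a_R\mid u)\dd u,\qquad R-1\sim\mathrm{Binomial}(N-1,u).
\]
Each fold of the second halves gives a vector $(b_j)_{j\le N}$ as in Section~\ref{sec:main}. Let $b$ be the coordinate-wise median of these $B$ vectors, and let $\hat a$ be the Euclidean projection of $b$ onto $\{a:v(a)\le\varepsilon/32\}$. For a new point, let $R_i\in[N]$ be its rank against $N-1$ scores of the $i$-th fold in the first half of its group. Set
\[
\hat\Pi_\varepsilon(f)=\operatorname{median}(\hat a_{R_1},\dots,\hat a_{R_B}).
\]

\begin{theorem}\label{thm:cert}
Let $k\in[N]$ satisfy $(k-1)\,\omega_k(\bar\nu)\le(N-1)\varepsilon/16$. For every base rule $f$, with probability at least $1-t$,
\[
\U\big(\hat\Pi_\varepsilon(f)\big)\le\varepsilon
\qquad\text{and}\qquad
\risk\big(\hat\Pi_\varepsilon(f)\big)\le C\big(\|f-f^*\|^2+\varepsilon+\U(f^*)+\omega_k(\bar\nu)\big).
\]
If $\varepsilon\le\alpha\,\U(f^*)/4$ and $\kappa=\sqrt\alpha/(2-\sqrt\alpha)$, then $\hat f=\kappa f^*+(1-\kappa)\hat\Pi_\varepsilon(f^*)$ satisfies, with probability at least $1-t$,
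\[
\U(\hat f)\le\alpha\,\U(f^*)\qquad\text{and}\qquad\risk(\hat f)\le C\theta^2\big(\U(f^*)+\omega_k(\bar\nu)\big).
\]
\end{theorem}

The procedure does not use $k$, and $k=1$ is always admissible. Hence the fairness guarantee is distribution-free. Turning it into $(\alpha,t)$-validity requires a lower bound on $\U(f^*)$ in order to choose $\varepsilon$, which we take as given.

\subsection{Lower bound}

\begin{theorem}\label{thm:validlow}
Let $k\in[m]$ satisfy either $k\ge\sqrt\alpha\,m$ or
\[
k\,\omega_k(\bar\nu)\ge C_\Lambda\,\alpha m\big(\U(f^*)+\omega_m(\bar\nu)\big).
\]
For every estimator that is $(\alpha,t)$-valid on $\N(P,1/2)$, there is $P'\in\N(P,1/2)$ such that
\[
\Prob_{P'}\Big(\risk(\hat f)\ge\theta^2\big(\U_{P'}(f^*)+c_\Lambda\,\omega_k(\bar\nu)\big)\Big)\ge\frac1{21}-t.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:valid}. When $\U(f^*)\ge\omega_m(\bar\nu)$ and $\varepsilon\asymp\alpha\,\U(f^*)$, their conditions on $k$ are complementary, up to constants and the factor $\log(2/t)$.

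For example, take equal weights, a fixed small $t$, and translates of a fixed bounded law with a gap. For $m^{-1/2}\le\U(f^*)\le1$ and known $f^*$, the optimal risk of valid estimators is then of order
\[
(1-\sqrt\alpha)^2\Big(\U(f^*)+\min\Big\{1,\frac1{\alpha m\,\U(f^*)}\Big\}\Big).
\]
With $\U(f^*)=m^{-1/4}$ and $\alpha=m^{-5/8}$ this equals $m^{-1/8}$ up to constants, while the general lower bound of \citet{CS22} gives $m^{-1/4}$.

\section{The exact frontier at the parametric scale}\label{sec:exact}

In this section $f^*$ may take values in $\R^d$, the laws $\nu_s$ need only have finite second moments, and $n=2m$ is the number of observations per group. For a probability measure $\nu$ and a signed measure $\xi$ of total mass zero, let
\[
\|\xi\|_{-1,\nu}^2=\sup_{\psi\in C_c^\infty(\R^d)}\Big\{2\int\psi\dd\xi-\int|\nabla\psi|^2\dd\nu\Big\}.
\]
For a coupling $\gamma(\mathrm dy,\mathrm dz)=\nu_s(\mathrm dy)\gamma_y(\mathrm dz)$ with second marginal $\nu$, define its \emph{sensitivity}
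\[
I(\gamma)=\int\|\gamma_y-\nu\|_{-1,\nu}^2\dd\nu_s(y).
\]
Fix radii $r_n\to0$ with $r_n\sqrt n\to\infty$. Call a pair $(R_0,U_0)\in[0,\infty)^2$ \emph{achievable at $P$} if some sequence of estimators satisfies
\[
\limsup_n\sup_{P'\in\N(P,r_n)}\E_{P'}\risk(\hat f)\le R_0,
\qquad
\limsup_n\sup_{P'\in\N(P,r_n)}n\,\E_{P'}\U(\hat f)\le U_0.
\]
As is usual in local asymptotics, these estimators may depend on the centre $P$.

\begin{theorem}[Exact frontier]\label{thm:exact}
The pair $(R_0,U_0)$ is achievable at $P$ if and only if there are a probability measure $\nu$ and couplings $\gamma_s$ of $\nu_s$ and $\nu$ such that
\[
\sum_{s=1}^Kw_s\int|y-z|^2\dd\gamma_s\le R_0
\qquad\text{and}\qquad
\sum_{s=1}^Kw_s(1-w_s)\,I(\gamma_s)\le U_0.
\]
\end{theorem}

The proof is in Appendix~\ref{app:exact}. Dropping the second constraint gives the usual barycenter problem. For a law $\nu$ on $\R$ with distribution function $F$, let $p$ be the density of its absolutely continuous part, and set $J_2(\nu)=\int F(1-F)/p$, with $0/0=0$.

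\begin{corollary}[Sharp threshold]
Let $d=1$ and let Assumption~\ref{as} hold. The pair $(\U(f^*),U_0)$ is achievable if and only if
\[
U_0\ge\Big(1-\sum_sw_s^2\Big)J_2(\bar\nu).
\]
\end{corollary}

\begin{proof}
For $R_0=\U(f^*)$, the first constraint forces $\nu=\bar\nu$ and monotone couplings. These are deterministic because $\nu_s$ has no atoms. On the line, integration by parts gives $\|\xi\|_{-1,\nu}^2=\int\xi((-\infty,z])^2/p(z)\dd z$. Therefore $I(\gamma_s)=\int\|\delta_z-\bar\nu\|_{-1,\bar\nu}^2\dd\bar\nu(z)=J_2(\bar\nu)$.
\end{proof}

With equal weights, the smallest unfairness compatible with asymptotically optimal risk is thus $(K-1)J_2(\bar\nu)$ divided by the total sample size. Gaussian laws have $J_2=\infty$. Hence, around the linear model of \citet{CS22}, unfairness of order $1/n$ entails a non-vanishing excess risk once the design is no longer known to be common to all groups.

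\section{Conclusion}

When the law of the features is unknown, the distance to the risk-fairness frontier is governed by the matching cost of the barycenter at the effective sample size $\sqrt\alpha\,m$. At the parametric scale, the frontier is given exactly by a barycenter problem with a sensitivity constraint. We have not treated very unequal group sizes. A non-asymptotic characterization for vector responses is also open, as is the exact order of the risk of valid estimators when $\U(f^*)$ is below the sampling noise $\omega_m(\bar\nu)$.

\appendix

\section{Auxiliary results}\label{app:aux}

For locally absolutely continuous $h\in L^2(0,1)$ put $J(h)=\int_0^1t(1-t)h'(t)^2\dd t$, and let
\[
\K_k(Q)=\inf_h\big\{\|Q-h\|_{L^2}^2+J(h)/k\big\}.
\]

\begin{lemma}\label{lem:K}
Let $Q\in L^2(0,1)$.

(a) The sequence $\omega_k(Q)$ is non-increasing, and $2\K_k(Q)\le\omega_k(Q)\le4\K_k(Q)$.

(b) Let $T$ be a Lipschitz bijection of $[0,1]$ with $2/3\le T'\le2$. Then $\omega_k(Q\circ T)\le9\,\omega_k(Q)$. If also $|T(t)-t|^2\le t(1-t)/k$, then $\|Q\circ T-Q\|_{L^2}^2\le C\omega_k(Q)$.
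\end{lemma}

\begin{proof}
(a) With $R$ as in the proof of Theorem~\ref{thm:up}, we have $\omega_k(Q)=2\E\Var(Q(u)\mid R)$. The map $Q\mapsto\E[\E[Q(u)\mid R]\mid u]$ is the Bernstein--Durrmeyer operator of degree $k-1$. By \citet{D81}, it is diagonal in the orthonormal Legendre basis. Its eigenvalues are $\lambda_j=\prod_{i=1}^j\frac{k-i}{k+i}$ for $j<k$, and $\lambda_j=0$ for $j\ge k$. If $q_j$ are the coefficients of $Q$, then
\[
\omega_k(Q)=2\sum_jq_j^2(1-\lambda_j),
\]
which is non-increasing in $k$. Put $x_j=j(j+1)/k$. From $1-2i/k\le\frac{k-i}{k+i}\le e^{-2i/k}$ we get
\[
\frac{x_j}{1+x_j}\le1-\lambda_j\le\min(1,x_j)\le\frac{2x_j}{1+x_j}.
\]
By Legendre's equation and Bessel's inequality, $J(h)\ge\sum_jj(j+1)h_j^2$, with equality for polynomials. Minimizing coefficient by coefficient gives $\K_k(Q)=\sum_jq_j^2x_j/(1+x_j)$.

(b) For $r\in[0,1]$, the map $T_r=(1-r)\mathrm{id}+rT$ has derivative in $[2/3,2]$, so $t(1-t)\le\frac94T_r(1-T_r)$. A change of variables gives $\|(Q-h)\circ T\|_{L^2}^2\le\frac32\|Q-h\|_{L^2}^2$ and $J(h\circ T)\le\frac92J(h)$. Together with (a), this proves the first claim. The second follows from the triangle inequality and
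\[
\|h\circ T-h\|_{L^2}^2\le\int_0^1\!\!\int_0^1(T(t)-t)^2h'(T_r(t))^2\dd t\dd r\le\frac{27}{8k}J(h).\qedhere
\]
\end{proof}

We now define the perturbations. Let $\underline t=\min(t,1-t)$ and $\ell(t)=\min(\underline t,\sqrt{\underline t/k})$. Consider the nodes $t_{-i}=2^{-i-1}$ and $t_i=1-2^{-i-1}$, $i\ge0$. For $i\in\mathbb Z$, let $\chi_i$ be the piecewise linear function equal to one at $t_i$ and to zero at the other nodes. Set
\[
\beta_i=\ell\chi_i/9,\qquad e_i(Q)=\int_0^1\big(Q(t+\beta_i(t))-Q(t-\beta_i(t))\big)^2\dd t.
\]
Since $|\chi_i'|\le2/\underline t$ and $|\ell'|\le\ell/\underline t$, we have $|\beta_i'|\le\ell/(3\underline t)$. Consequently
\begin{equation}\label{eq:bump}
|\beta_i'|\le\frac13,\qquad\int(\beta_i')^2\le\frac1{9k}\int_{t_{i-1}}^{t_{i+1}}\frac{\mathrm dt}{\underline t}\le\frac1{6k}.
\end{equation}

\begin{lemma}\label{lem:bump}
If $Q\in L^2(0,1)$ is non-decreasing, then $\omega_k(Q)\le C\sum_{i\in\mathbb Z}e_i(Q)$.
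\end{lemma}

\begin{proof}
Let $a=\ell/18$ and $D(t)=Q(t+a(t))-Q(t-a(t))$. As $\max_i\chi_i\ge1/2$, monotonicity gives $\sum_ie_i(Q)\ge\int D^2$. Let $h(t)$ be the mean of $Q$ over $[t-a(t),t+a(t)]$. Then $|h-Q|\le D$ and, almost everywhere,
\[
0\le h'=\frac{(1+a')(Q(t+a)-h)+(1-a')(h-Q(t-a))}{2a}\le\frac{18D}{\ell}.
\]
Let $t_*=1/(2k)$, and let $\tilde h$ be the continuous function that equals $h$ on $[t_*,1-t_*]$ and is constant on either side. On this interval $t(1-t)/k\le2\ell^2$, so $J(\tilde h)/k\le C\int D^2$. Outside it $\ell=\underline t$. Hardy's inequality
\[
\int_0^{t_*}(h(t_*)-h(t))^2\dd t\le4\int_0^{t_*}t^2h'(t)^2\dd t
\]
and its mirror image give $\|h-\tilde h\|_{L^2}^2\le C\int D^2$. Thus $\K_k(Q)\le C\int D^2$, and Lemma~\ref{lem:K}(a) concludes.
\end{proof}

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $\rho,a,a'$ be probability measures with finite second moments and $\frac34\rho\le a,a'\le\frac32\rho$. For $\eta\in(0,1]$ put $a_\eta=(1-\eta)\rho+\eta a$ and $a'_\eta=(1-\eta)\rho+\eta a'$. Then
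\[
\W_2^2(a,a')\le3\eta^{-2}\,\W_2^2(a_\eta,a'_\eta).
\]
\end{lemma}

\begin{proof}
Let $l=\lceil2/\eta\rceil\le3/\eta$, $\kappa=1/(l\eta)\le1/2$ and $a^j=a+\frac jl(a'-a)$. The measure $\xi_j=a^j-\kappa a_\eta$ is non-negative, and
\[
a^j=\xi_j+\kappa a_\eta,\qquad a^{j+1}=\xi_j+\kappa a'_\eta.
\]
Leaving $\xi_j$ in place shows that $\W_2^2(a^j,a^{j+1})\le\kappa\W_2^2(a_\eta,a'_\eta)$. The triangle inequality over $l$ steps gives the factor $l^2\kappa\le3\eta^{-2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

\myparagraph{Step 1: the prior}
By Lemma~\ref{lem:bump} and Jensen's inequality, we can take $\mathcal I$ to be either the even or the odd integers so that
\begin{equation}\label{eq:Omega}
\Omega:=\sum_sw_s\sum_{i\in\mathcal I}e_i(Q_s)\ \ge\ \sum_{i\in\mathcal I}e_i(\bar Q)\ \ge\ c\,\omega_k(\bar\nu).
\end{equation}
The supports of the $\beta_i$, $i\in\mathcal I$, have disjoint interiors. For $\tau\in\{\pm1\}^{\mathcal I}$ let $T_\tau=\mathrm{id}+\sum_i\tau_i\beta_i$, and let $p^\tau$ be the density of the image of the uniform law under $T_\tau$. By \eqref{eq:bump}, $T_\tau$ maps each $[t_{i-1},t_{i+1}]$, $i\in\mathcal I$, increasingly onto itself, $\frac34\le p^\tau\le\frac32$, and
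\[
\int_{t_{i-1}}^{t_{i+1}}(p^\tau-1)^2=\int\frac{(\beta_i')^2}{T_\tau'}\le\frac1{4k}.
\]
The bound on $p^\tau$ also shows that $\Omega<\infty$.

Let $u=u(x,s)$ be the population rank of $f^*(x,s)$ under $P$. Put $\eta_0=1/(384\Lambda^2)$ and $\eta=\eta_0\sqrt{k/m}$. Draw independent uniform signs $\sigma=(\sigma_{s,i})$, and let $P^\sigma$ be the instance with designs
\[
\mu_s^\sigma=\big(1-\eta+\eta\,p^{\sigma_s}(u)\big)\mu_s.
\]
It belongs to $\N(P,\frac12\sqrt{k/m})$. Flipping one sign changes one design by at most $\frac43\eta^2/k$ in $\chi^2$-divergence. It thus changes the law of the sample by at most $\frac83\eta_0^2$ in Kullback--Leibler divergence, and by at most $1/2$ in total variation.

Let $\sigma'$ be drawn from the posterior, independently of $\sigma$ given the data. It is a randomized function of the data, so $\Prob(\sigma'_{s,i}\ne\sigma_{s,i})\ge1/4$. Consider
\[
\Delta=\sum_sw_s\|Q_s\circ T_{\sigma_s}-Q_s\circ T_{\sigma'_s}\|_{L^2}^2=\sum_sw_s\sum_{i\in\mathcal I}e_i(Q_s)\,\ind\{\sigma_{s,i}\ne\sigma'_{s,i}\}.
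\]
Since $\Delta\le\Omega$ and $\E\Delta\ge\Omega/4$, we have
\begin{equation}\label{eq:Delta}
\Prob(\Delta\ge\Omega/8)\ge1/7.
\end{equation}

Choose $A\subset[K]$ such that both $A$ and its complement have weight at least $1/(3\Lambda)$. The heaviest group will do if its weight is at least $1/3$; otherwise add groups until the weight reaches $1/3$. Let $\sigma^1$ equal $\sigma'$ on $A$ and $\sigma$ elsewhere, and let $\sigma^2$ equal $\sigma$ on $A$ and $\sigma'$ elsewhere. The posterior is a product over the groups. Hence $\sigma$, $\sigma^1$ and $\sigma^2$ have the same joint law with the data.

Write $\hat f=\sqrt\alpha f^*+\theta H$. Let $M(\sigma)$ be $M_{\eta^{-2}}(H)$ computed under $P^\sigma$, and let $M^*=\max\{M(\sigma),M(\sigma^1),M(\sigma^2)\}$. In Steps 2--4 we fix the data and the signs, assume $M^*<\infty$, and prove
\begin{equation}\label{eq:key}
\Delta\le240\Lambda^3M^*+24\Lambda^2\eta\,\Omega.
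\end{equation}

\myparagraph{Step 2: the score can be recovered from $H$}
There are non-decreasing $\Lambda$-Lipschitz maps $L_s:\R\to\R$ with $L_s\circ\bar Q=Q_s$ and $\sum_sw_sL_s=\mathrm{id}$. Indeed, define them on the range of $\bar Q$, and extend them by continuity, linearly across gaps, and with slope one outside. Let $\varphi_s(z)=\int_0^zL_s$, so that $\sum_sw_s\varphi_s(z)=z^2/2$. The function $\varphi_s$ is convex with $\Lambda$-Lipschitz derivative, so its Bregman divergence $D_s(z,z_0)=\varphi_s(z)-\varphi_s(z_0)-L_s(z_0)(z-z_0)$ satisfies
\begin{equation}\label{eq:breg}
\frac{(L_s(z)-L_s(z_0))^2}{2\Lambda}\le D_s(z,z_0)\le\frac\Lambda2(z-z_0)^2.
\end{equation}
Work under $P^\sigma$, and put $V_0=\bar Q(u)$, so that $f^*=L_S(V_0)$. For fair $V$, the quantity $\mathcal D(V)=\sum_sw_s\E[D_s(V,V_0)\mid S=s]$ equals $\frac12\|V-f^*\|^2$ plus a term that does not depend on $V$.

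Let $G_s$ be the distribution function of $u$ under $\mu_s^\sigma$, and let $V_1=\bar Q(G_S(u))$. This variable is fair, with law $\bar\nu$, and is comonotone with $V_0$ in each group. By convexity of $\W_2^2$ under mixtures and by \eqref{eq:Omega},
\[
\|V_1-V_0\|^2\le\eta\sum_sw_s\|\bar Q\circ T_{\sigma_s}-\bar Q\|_{L^2}^2\le\eta\,\Omega.
\]
As $\mathrm{Exc}(V_1)\ge0$, every fair $V$ satisfies
\[
2\mathcal D(V)\le\mathrm{Exc}(V)+2\mathcal D(V_1)\le\mathrm{Exc}(V)+\Lambda\eta\,\Omega.
\]
By \eqref{eq:breg}, $\|L_S(V)-f^*\|^2\le\Lambda\,\mathrm{Exc}(V)+\Lambda^2\eta\,\Omega$. Using $\|L_S(H)-L_S(V)\|\le\Lambda\|H-V\|$ and minimizing over $V$, we obtain
\begin{equation}\label{eq:recover}
\|L_S(H)-f^*\|^2\le2\Lambda^2(M^*+\eta\,\Omega).
\end{equation}

\myparagraph{Step 3: the law of $H$ is stable}
Under each of $P^\sigma$, $P^{\sigma^1}$ and $P^{\sigma^2}$ we have $\U(H)\le\eta^2M^*$. Let $d_s$ be the difference between the quantile functions of $H$ under $\mu_s^{\sigma'}$ and under $\mu_s^\sigma$. Since $\U^{1/2}$ is a seminorm of the vector of quantile functions, comparing $\sigma$ with $\sigma^1$ gives
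\[
4\eta^2M^*\ge\sum_{s\in A}w_s\|d_s\|_{L^2}^2-\Big\|\sum_{s\in A}w_sd_s\Big\|_{L^2}^2\ge\frac1{3\Lambda}\sum_{s\in A}w_s\|d_s\|_{L^2}^2,
\]
where the last step is the Cauchy--Schwarz inequality. Comparing $\sigma$ with $\sigma^2$ gives the same bound for the complement of $A$. Thus
\begin{equation}\label{eq:stable}
\sum_sw_s\|d_s\|_{L^2}^2\le24\Lambda\eta^2M^*.
\end{equation}

\myparagraph{Step 4: extrapolation}
Let $\rho_s$, $a_s$ and $a_s'$ be the laws of $L_s(H)$ under $\mu_s$, $p^{\sigma_s}(u)\mu_s$ and $p^{\sigma'_s}(u)\mu_s$. Lemma~\ref{lem:extra}, the Lipschitz property of $L_s$, and \eqref{eq:stable} give
\[
\sum_sw_s\W_2^2(a_s,a_s')\le72\Lambda^3M^*.
\]
Under the last two designs, $f^*$ has quantile functions $Q_s\circ T_{\sigma_s}$ and $Q_s\circ T_{\sigma'_s}$. Both designs are bounded by $2\mu_s^\sigma$, so \eqref{eq:recover} holds for them with an extra factor $2$. By the triangle inequality,
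\[
\Delta\le3\big[72\Lambda^3M^*+8\Lambda^2(M^*+\eta\,\Omega)\big],
\]
which implies \eqref{eq:key}.

\myparagraph{Step 5: conclusion}
We have $24\Lambda^2\eta\le1/16$. By \eqref{eq:Delta} and \eqref{eq:key}, $M^*\ge\Omega/(3840\Lambda^3)$ with probability at least $1/7$. The three variables defining $M^*$ have the same law, so $M(\sigma)\ge\Omega/(3840\Lambda^3)$ with probability at least $1/21$. The same then holds under $P^\sigma$ for some fixed $\sigma$. Finally $\lambda\eta^2\ge\eta_0^2\lambda\sqrt\alpha=\eta_0^2\theta$, so Lemma~\ref{lem:id} gives $\Reg_\alpha(\hat f)\ge\eta_0^2\theta^2M(\sigma)$. We conclude with \eqref{eq:Omega}.\qed

\section{Proofs for Section~\ref{sec:valid}}\label{app:valid}

We use a version of the standard median trick.

\begin{lemma}\label{lem:med}
Let $B$ be odd, and let $Z_1,\dots,Z_B$ be independent random elements of a real $L^2$ space with $\E\|Z_i-h\|^2\le v$. With probability at least $1-e^{-B/32}$, their pointwise median $Z$ satisfies $\|Z-h\|^2\le32v$.
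\end{lemma}

\begin{proof}
Call $i$ good if $\|Z_i-h\|^2\le8v$. By the inequalities of Markov and Hoeffding, at least $3B/4$ indices are good with the stated probability. At each point, $|Z_i-h|\ge|Z-h|$ for at least $B/2$ indices, hence for at least $B/4$ good ones. So $|Z-h|^2\le\frac4B\sum_{i\text{ good}}|Z_i-h|^2$, and we integrate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Let $u$ be the population rank of the score $f$, let $\bar Q^f$ be the quantile function of the barycenter associated with $f$, and let $\delta=\|f-f^*\|$. Condition on $\hat a$ and put $h(u)=\E[\hat a_R\mid u]$. The predictions $\hat a_{R_i}$ are independent, with $\E\|\hat a_{R_i}-h(u)\|^2=v(\hat a)\le\varepsilon/32$. By Lemma~\ref{lem:med}, with probability at least $1-t/2$,
\begin{equation}\label{eq:cert}
\U(\hat\Pi_\varepsilon(f))\le\|\hat\Pi_\varepsilon(f)-h(u)\|^2\le\varepsilon.
\end{equation}

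Equip $\R^N$ with the norm $|a|^2=N^{-1}\sum_ja_j^2$, and put $\bar b_j=\E\bar Q^f(u_{j:N})$. Then
\begin{equation}\label{eq:rho}
\rho(a)^2:=\E\big(a_R-\bar Q^f(u)\big)^2=|a-\bar b|^2+\tfrac12\omega_N(\bar Q^f).
\end{equation}
By \eqref{eq:varb} and Lemma~\ref{lem:med}, $|b-\bar b|^2\le16\,\omega_N(\bar Q^f)$ with probability at least $1-t/2$.

Define a deterministic vector $a^\circ\in\R^N$ by letting $a^\circ_{r+1}$ be the value of $\hat H$ in \eqref{eq:est}, with $N-1$ in place of $m$ and $\E\bar Q(u_{j:k})$ in place of $b_j$. The kernel of this U-statistic is at mean squared distance $\omega_k(\bar\nu)/2$ from $\bar Q(u)$. Jensen's inequality and Hoeffding's variance inequality give
\[
\rho(a^\circ)\le\sqrt{\omega_k(\bar\nu)/2}+\delta,\qquad v(a^\circ)\le\frac{k-1}{N-1}\cdot\frac{\omega_k(\bar\nu)}2\le\frac\varepsilon{32},
\]
with $v(a^\circ)=0$ if $k=1$. So $a^\circ$ is feasible. Projections onto convex sets are $1$-Lipschitz, whence $|\hat a-\bar b|\le|b-\bar b|+|a^\circ-\bar b|$. By \eqref{eq:rho}, $\omega_N(\bar Q^f)\le2\rho(a^\circ)^2$, and therefore $\rho(\hat a)\le7\rho(a^\circ)$. Identity \eqref{eq:pyth}, applied to $f$, now gives
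\[
\|h(u)-f\|^2\le\U(f)+\rho(\hat a)^2\le C\big(\U(f^*)+\delta^2+\omega_k(\bar\nu)\big).
\]
Together with \eqref{eq:cert}, this proves the first assertion.

For the second, compare $\hat f$ with the fair variable $\kappa\bar Q(u)+(1-\kappa)h(u)$. This yields
\[
\U^{1/2}(\hat f)\le\big(\kappa+(1-\kappa)\sqrt\alpha/2\big)\U^{1/2}(f^*)=\sqrt\alpha\,\U^{1/2}(f^*).
\]
Moreover $\risk(\hat f)=(1-\kappa)^2\risk(\hat\Pi_\varepsilon(f^*))$, and $1-\kappa\le2\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:validlow}]
Write $\U'=\U_{P'}(f^*)$. On the event $\U(\hat f)\le\alpha\,\U'$ we have $\risk(\hat f)\ge\theta^2\U'+\Reg_\alpha(\hat f)$. If $k\ge\sqrt\alpha\,m$, the claim therefore follows from Theorem~\ref{thm:low} and the monotonicity of $\omega_k$.

Otherwise put $x=k/m<\sqrt\alpha$, and apply Theorem~\ref{thm:low} at level $x^2$. With probability at least $1/21-t$,
\begin{align*}
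\risk(\hat f)&\ge c_\Lambda(1-x)^2\omega_k(\bar\nu)+(1-x)\U'-\frac{1-x}x\,\alpha\,\U'\\
&=\theta^2\U'+c_\Lambda(1-x)^2\omega_k(\bar\nu)-\frac{(\sqrt\alpha-x)^2}x\,\U'\\
&\ge\theta^2\U'+(1-x)^2\Big(c_\Lambda\omega_k(\bar\nu)-\frac{\alpha m}k\,\U'\Big),
\end{align*}
where we used $0\le\sqrt\alpha-x\le\sqrt\alpha(1-x)$.

It remains to bound $\U'$ for the instance $P'=P^\sigma$ of Appendix~\ref{app:low}. There $G_s=(1-\eta)\mathrm{id}+\eta T_{\sigma_s}^{-1}$. For $y\in(0,1)$, the point $z=T_{\sigma_s}^{-1}(G_s^{-1}(y))$ satisfies $\underline z\le2\underline y\le4y(1-y)$. Hence
\[
|G_s^{-1}(y)-y|^2\le\eta^2\ell(z)^2/81\le y(1-y)/m.
\]
Lemma~\ref{lem:K}(b), with $m$ in place of $k$, gives $\|Q_s\circ G_s^{-1}-Q_s\|_{L^2}^2\le C\omega_m(Q_s)$. Thus $\U'\le2\,\U(f^*)+C\Lambda^2\omega_m(\bar\nu)$. If the constant in the hypothesis is large enough, the last bracket above is at least $c_\Lambda\omega_k(\bar\nu)/2$. Since $1-x\ge\theta$, the proof is complete.
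\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\subsection{Discretization}

Fix nested finite partitions $\mathcal A_l$ of $\R^d$ that generate the Borel sets. In group $s$, let $\pi_{s,A}=\nu_s(A)$ and discard the cells of mass zero. For a coupling $\gamma$ of $\nu_s$ and $\nu$, let $\gamma_A$ be the law of $z$ given $y\in A$, and set
\[
I_l(\gamma)=\sum_{A\in\mathcal A_l}\pi_{s,A}\|\gamma_A-\nu\|_{-1,\nu}^2.
\]
By convexity, $I_l\le I_{l+1}\le I$. Martingale convergence for a countable dense set of test functions, followed by Fatou's lemma, shows that $I_l\uparrow I$.

Let $(h_{s,j})_j$ be an orthonormal basis of the centred $\mathcal A_l$-measurable functions in $L^2(\nu_s)$. Then
\begin{equation}\label{eq:dual}
I_l(\gamma)=\sup_{\psi_j\in C_c^\infty}\sum_j\Big\{2\int h_{s,j}(y)\psi_j(z)\dd\gamma-\int|\nabla\psi_j|^2\dd\nu\Big\}.
\end{equation}
To see this, take one test function $\psi_A$ per cell. Subtracting $\sum_A\pi_{s,A}\psi_A$ from each leaves the linear term unchanged and does not increase the quadratic one. Then expand $A\mapsto\psi_A$ in the basis. By \eqref{eq:dual}, $I_l$ is weakly lower semicontinuous on measures with first marginal $\nu_s$, since each $h_{s,j}$ can be approximated in $L^1(\nu_s)$ by bounded continuous functions.

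\subsection{Sufficiency}

Let $\nu,\gamma_1,\dots,\gamma_K$ satisfy the two constraints, and fix $l$. We use the following bound \citep[cf.][]{P18}. If $\nu+\xi$ and $\nu+\xi'$ are probability measures with finite second moments, both at least $(1-\epsilon)\nu$, then
\begin{equation}\label{eq:peyre}
\W_2^2(\nu+\xi,\nu+\xi')\le(1-\epsilon)^{-1}\|\xi-\xi'\|_{-1,\nu}^2.
\end{equation}
Indeed, if the norm is finite, the Riesz theorem gives $\xi'-\xi=-\operatorname{div}(F\nu)$ with $\|F\|_{L^2(\nu)}=\|\xi-\xi'\|_{-1,\nu}$. The linear interpolation solves the continuity equation with flux $F\nu$. Its kinetic energy is at most the right-hand side of \eqref{eq:peyre}, and it dominates $\W_2^2$ \citep[Theorem~8.3.1]{AGS08}.

Let $\hat\pi_s$ be the empirical cell frequencies of $f^*$ in group $s$. A new point in cell $A$ keeps the label $A$ with probability $\min(1,\pi_{s,A}/\hat\pi_{s,A})$. Otherwise it receives a label $A'$ with probability proportional to $(\pi_{s,A'}-\hat\pi_{s,A'})_+$. The resulting stochastic matrix $\hat M_s$ satisfies $\hat\pi_s\hat M_s=\pi_s$, and it tends to the identity as $\hat\pi_s\to\pi_s$. A point with final label $A$ receives a prediction drawn from $(\gamma_s)_A$.

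Take any sequence $P'_n\in\N(P,r_n)$, with cell probabilities $\pi'_s$. The prediction in group $s$ has law $\nu+\xi_s$, where
\[
\xi_s=\sum_A\delta_{s,A}\big((\gamma_s)_A-\nu\big),\qquad\delta_s=(\pi_s'-\hat\pi_s)\hat M_s.
\]
The vectors $\sqrt n\,\delta_s$ are independent. They converge, in law and in second moments, to centred Gaussian vectors with covariances $\operatorname{diag}(\pi_s)-\pi_s^\top\pi_s$. For fixed $\epsilon$, all the measures $\nu+\xi_s$ exceed $(1-\epsilon)\nu$ outside an event of exponentially small probability, and the unfairness is uniformly bounded. Compare them with $\nu+\sum_sw_s\xi_s$ through \eqref{eq:peyre}. The norm $\|\cdot\|_{-1,\nu}$ is Hilbertian, so letting $\epsilon\to0$ yields
\[
\limsup_n n\,\E\,\U(\hat f)\le\sum_sw_s(1-w_s)I_l(\gamma_s)\le U_0.
\]
The expected risk in group $s$ tends to $\E|Y|^2+\E|Z|^2-2\E\langle\E[Y\mid\mathcal A_l],Z\rangle$, where $(Y,Z)\sim\gamma_s$. As $l\to\infty$, this tends to $\int|y-z|^2\dd\gamma_s$. Letting $l$ grow slowly enough with $n$ proves achievability.

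\subsection{Necessity}

Suppose that $(R_0,U_0)$ is achievable, and fix $l$. Consider the designs
\[
\Big(1+\sum_j\vartheta_{s,j}\,h_{s,j}(f^*(x,s))\Big)\mu_s(\mathrm dx).
\]
Let the $\vartheta_{s,j}/(\kappa r_n)$ be independent, with density proportional to $(1-x^2)^6$ on $[-1,1]$. The constant $\kappa>0$ is small enough for all these instances to lie in $\N(P,r_n)$. Below, $\E$ includes the prior.

Let $\mathsf p$ be the joint density of $\vartheta$ and the sample. For $a=(s,j)$ put $Z_a=-n^{-1/2}\partial_{\vartheta_a}\log\mathsf p$. The $h_{s,j}$ are bounded and orthonormal, $r_n\to0$, and $r_n\sqrt n\to\infty$. Hence
\begin{equation}\label{eq:score}
\sup_n\E|Z|^4<\infty,\qquad-n^{-1}\partial_{\vartheta_a}\partial_{\vartheta_b}\log\mathsf p\to\ind\{a=b\}\quad\text{in }L^1.
\end{equation}
Let $\rho_s$ be the law of the trained prediction in group $s$ under the perturbed design. For fixed data it is affine in $\vartheta_s$ and does not depend on the other coordinates. Let $\gamma_s^n$ be the joint law of $f^*(X,s)$ and the prediction when $X\sim\mu_s$, averaged over the data. For bounded $\psi$, integrating by parts in $\vartheta$ gives
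\begin{align}
\sqrt n\,\E\Big[Z_{s,j}\int\psi\dd\rho_{s'}\Big]&=\ind\{s=s'\}\int h_{s,j}(y)\psi(z)\dd\gamma_s^n,\label{eq:ibp1}\\
\E\Big[Z_aZ_b\int\psi\dd\rho_s\Big]&=\ind\{a=b\}\,\E\int\psi\dd\rho_s+o(1).\label{eq:ibp2}
\end{align}
For \eqref{eq:ibp2}, write $nZ_aZ_b=\partial_a\partial_b\mathsf p/\mathsf p-\partial_a\partial_b\log\mathsf p$. The first term integrates to zero against affine functions of $\vartheta$, and \eqref{eq:score} handles the second.

We have $\E\risk(\hat f)\ge(1-r_n)\sum_sw_s\int|y-z|^2\dd\gamma_s^n$. So, along a subsequence, each $\gamma_s^n$ converges weakly to some $\gamma_s$, and these limits satisfy the first constraint. Put $W_{ss'}=\W_2(\rho_s,\rho_{s'})$. Gluing optimal couplings to a barycenter shows that
\begin{equation}\label{eq:pairs}
\U(\hat f)\ge\frac12\sum_{s\ne s'}w_sw_{s'}W_{ss'}^2.
\end{equation}
In particular $\E W_{ss'}^2=O(1/n)$. The measure $\E\rho_s$ is within $r_n$ of the second marginal of $\gamma_s^n$ in total variation. Therefore the $\gamma_s$ have a common second marginal $\nu$, and $\E\rho_s\to\nu$ weakly.

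Fix $s\ne s'$ and functions $\psi_j,\tilde\psi_j\in C_c^\infty$, and define the random test function
\[
\Psi=\sum_jZ_{s,j}\psi_j-\sum_jZ_{s',j}\tilde\psi_j.
\]
Its first and second derivatives are bounded by a constant times $|Z|$. Hence, with $C'$ independent of $n$,
\[
\Psi(z)-\Psi(z')\le|\nabla\Psi(z)|\,|z-z'|+C'|Z|\,|z-z'|^{3/2}.
\]
Integrating against an optimal coupling of $\rho_s$ and $\rho_{s'}$ gives
\[
2\sqrt n\int\Psi\dd(\rho_s-\rho_{s'})\le\int|\nabla\Psi|^2\dd\rho_s+nW_{ss'}^2+2C'\sqrt n\,|Z|\,W_{ss'}^{3/2}.
\]
By H\"older's inequality and \eqref{eq:score}, the last term has expectation $O(n^{-1/4})$. Take expectations and apply \eqref{eq:ibp1} on the left and \eqref{eq:ibp2} on the right. Passing to the limit and then to the supremum in \eqref{eq:dual}, we obtain along the subsequence
\[
\liminf_n n\,\E W_{ss'}^2\ge I_l(\gamma_s)+I_l(\gamma_{s'}).
\]
By \eqref{eq:pairs}, $\sum_sw_s(1-w_s)I_l(\gamma_s)\le U_0$.

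Thus, for every $l$, the set of tuples $(\gamma_s)$ satisfying the constraints of the theorem with $I_l$ in place of $I$ is non-empty. These sets are nested, tight and weakly closed, so they have a common element. Since $I_l\uparrow I$, this element satisfies both constraints.\qed

\end{document}
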